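# Switching in Space: The Joint Spectral Radius and Linear Q-Learning on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Q-learning with linear function approximation converges when the joint spectral radius (JSR) of its policy matrices is below one, but a single learner need not realize the products that the JSR counts. We ask how much of the JSR is realized by learners that have different rewards and average their parameters over an undirected network. We prove that such networks always attain at least half of the JSR of the greedy policies. More generally, networks composed of cycles of length at most $\ell$ attain the fraction $\cos(\pi/(\ell+1))$, and these dimension-free constants are optimal. For small step-sizes, we give a necessary and sufficient condition for linearized stability, with a uniform margin, on all undirected networks. It replaces the gradient of the Lyapunov norm by frequency-dependent monotone maps, which in general can be neither linear nor gradients.

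## 1 Introduction

Q-learning with linear function approximation, or linear Q-learning, can diverge. Lee and Lim [1] associate a matrix with each policy and prove that the mean recursion converges whenever the joint spectral radius (JSR) of these matrices is less than one. They also show that this condition is not necessary, because a greedy trajectory cannot follow every sequence of policies [1, Example 4].

These matrices do not involve the reward. The certificate therefore also covers a group of learners that share transitions and features, receive different rewards, and average their parameters. Such learners can settle at different greedy policies. A matrix product that never occurs along the trajectory of one learner may then occur along a path of the communication graph. This suggests our question: *how much of the JSR does a network realize?*

For directed networks the answer is elementary, since a one-way ring realizes any product. Undirected networks are the usual setting of distributed learning, and there every product is mixed with backtracking terms that might cancel it. We prove two results about them.

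Theorem 1 shows that undirected networks realize at least half of the JSR of the greedy policies. Hence a JSR above two forces an unstable fixed point on some undirected network. Every smaller value is compatible with global convergence on all undirected networks.

Theorem 2 identifies the exact undirected certificate for small step-sizes. It consists of one monotone map for each frequency, and it yields a step-size bound independent of the size and spectral gap of the network. Examples show that it is strictly weaker than the JSR condition and is not implied by convergence of each learner in isolation.

## 2 Related Work

The closest work is [1], which treats one learner and gives a sufficient condition. Distributed tabular Q-learning is analyzed in [2, 3]. With linear features, Zeng, Doan, and Romberg [4] prove finite-time bounds for sampled updates. They assume Euclidean one-point strong monotonicity, and their step-size bound depends on the number of agents and the spectral gap. We study only the mean recursion, but obtain converse results.

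It is well known that contraction survives diffusive coupling [5]. Topology-independent stability tests based on frequency responses, linear multipliers, and matrix phases appear in [6, 7, 8]. Example 3 shows that linear multipliers cannot give an exact test in our setting. To our knowledge, Theorems 1 and 2 are new even as statements about arbitrary finite matrix families.

Several ingredients have classical sources. The constant $\cos(\pi/(\ell+1))$ is the numerical radius of a nilpotent shift [9], and our lower bound uses the maximum principle for the spectral radius [10]. Monotone maps are dual to symmetric couplings in optimal transport [11] and to webs under tension in mechanics [12]. We also use Minty's transformation [13], the diagonal scaling of matrices of factor width two [14], and Gremban's double cover [15]. The main additional work is to pass from a separating measure to an exact eigenvector of a finite network.

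## 3 Preliminaries

### 3.1 Notation

We write $\operatorname{co}$ for the convex hull, $\|\cdot\|$ for the Euclidean norm, and $\mathrm i$ for the imaginary unit. We regard $\mathbb C^m$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^*y$. A map $\psi$ is *homogeneous* if $\psi(tx)=t\psi(x)$ for all real $t$, and *monotone* if $\langle\psi(x)-\psi(y),x-y\rangle\ge0$ for all $x,y$. A *Laplacian* is a matrix of the form $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$ with $w_{ij}=w_{ji}\ge0$.

### 3.2 Joint Spectral Radius

The JSR of a finite matrix family $\mathcal G$ is
$$\rho(\mathcal G)=\lim_{p\to\infty}\max_{A_1,\dots,A_p\in\mathcal G}\|A_p\cdots A_1\|^{1/p}.$$
For one matrix it is the spectral radius. We use two standard facts. For every $\beta>\rho(\mathcal G)$, there is a norm in which every member of $\mathcal G$ has operator norm at most $\beta$ [16]. Moreover, by [17],
$$\rho(\mathcal G)=\sup_{p\ge1}\ \max_{A_1,\dots,A_p\in\mathcal G}\rho(A_p\cdots A_1)^{1/p}.\tag{1}$$

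### 3.3 Deterministic Linear Q-Learning

An *instance* consists of a finite Markov decision process with transition matrix $P$, a discount factor $\gamma\in(0,1)$, a diagonal matrix $D$ of positive sampling probabilities, and a feature matrix $\Phi$ of full column rank $m$. Put $V_\theta(s)=\max_a(\Phi\theta)(s,a)$. For a reward vector $R$ and a step-size $\alpha>0$, the mean update is
$$T_R(\theta)=\theta+\alpha g(\theta)+\alpha\Phi^\top DR,\qquad g(\theta)=\Phi^\top D(\gamma PV_\theta-\Phi\theta).$$
For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s)=Q(s,\pi(s))$ and
$$H_\pi=\Phi^\top D(\gamma P\Pi^\pi-I)\Phi .$$
The certificate of [1] is $\rho(\mathcal A_\alpha)<1$, where $\mathcal A_\alpha$ consists of all the modes $I+\alpha H_\pi$.

Call $\pi$ *greedy* if the polyhedral cone $C_\pi=\{\theta:\Pi^\pi\Phi\theta=V_\theta\}$ has nonempty interior. Define
$$\mathcal H=\{H_\pi:\pi\text{ greedy}\},\qquad \mathcal G_\alpha=\{I+\alpha H:H\in\mathcal H\}\subseteq\mathcal A_\alpha .$$
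The cones of the greedy policies cover $\mathbb R^m$, because their union is closed and dense. Thus $\mathcal H$ is exactly the set of linear maps that agree with $g$ on a nonempty open set.

The following lemma, proved in Appendix A, allows us to specify an instance by its drift.

**Lemma 1.** *Suppose each coordinate of $F:\mathbb R^m\to\mathbb R^m$ is built from linear forms by finitely many linear combinations, maxima, and minima. For every $\gamma\in(0,1)$, there is an instance with $g=F$.*

### 3.4 Networked Linear Q-Learning

A *network* is a doubly stochastic $n\times n$ matrix $W$, with $n$ arbitrary. Agent $j$ has a fixed reward vector $R_j$. The agents take a local step and then average:
$$\theta^i_{k+1}=\sum_{j=1}^nW_{ij}\,T_{R_j}(\theta^j_k).\tag{2}$$

A network is *$\ell$-cyclic* if it is a nonnegative combination of adjacency matrices of directed cycles of length at most $\ell$, loops included. The $2$-cyclic networks are exactly the symmetric, or *undirected*, ones. By Birkhoff's theorem, $\ell=\infty$ gives all networks. Define
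$$J(W;A_1,\dots,A_n)=(W\otimes I)\operatorname{diag}(A_1,\dots,A_n),$$
$$\rho_\ell(\mathcal G)=\sup\{\rho(J(W;A_1,\dots,A_n)):\ W\text{ is }\ell\text{-cyclic},\ A_i\in\mathcal G\}.$$

## 4 Analysis of Networked Linear Q-Learning

### 4.1 Switching System Representation

The next lemma shows that $\rho_\ell$ measures behavior that the nonlinear recursion actually exhibits. We call a fixed point *unstable* if the recursion is affine near it, with spectral radius greater than one.

**Lemma 2.**

(i) *At each step, the difference of two solutions of (2) is multiplied by some $J(W;A_1,\dots,A_n)$ with $A_i\in\operatorname{co}\mathcal G_\alpha$.*

(ii) *If $\ell\ge2$ and $\rho_\ell(\mathcal G_\alpha)>1$, then (2) has an unstable fixed point for some rewards and some $\ell$-cyclic network with positive entries.*

*Proof.* Split a segment in $\mathbb R^m$ into finitely many pieces, each contained in the cone of a greedy policy. Summing the increments of $T_R$ over these pieces gives (i).

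For (ii), choose $W$ and greedy policies $\pi_i$ with $\rho(J)>1$. Mix $W$ slightly with $\frac1n\mathbf 1\mathbf 1^\top$ and then with $I$, so that it becomes positive and invertible while $\rho(J)$ remains above one. Pick $\theta^i$ in the interior of $C_{\pi_i}$. Since $\Phi^\top D$ is onto, there are rewards with
$$T_{R_i}(\theta^i)=\sum_j(W^{-1})_{ij}\theta^j.$$
Then $(\theta^i)$ is a fixed point, and the linear part of (2) near it is $J$. ∎

The directed case follows immediately from standard facts and serves as a baseline.

**Proposition 1.** *We have $\rho_\infty(\mathcal G_\alpha)=\rho(\mathcal G_\alpha)$. If this number is below one, then (2) has a globally exponentially stable fixed point for every network and all rewards.*

*Proof.* Let $\beta>\rho(\mathcal G_\alpha)$, and take a norm $\|\cdot\|_\beta$ as in Section 3.2. Every $J$ in Lemma 2(i) has operator norm at most $\beta$ with respect to $\max_i\|x_i\|_\beta$. This gives the upper bound and, by Banach's theorem, the convergence claim. If $W$ is the cyclic shift on $p$ agents, then $\rho(J)=\rho(A_p\cdots A_1)^{1/p}$. Now use (1). ∎

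The full family $\mathcal A_\alpha$ has the same meaning when agent $i$ represents its Q-function as $Q_i^0+\Phi\theta^i$, with an arbitrary fixed offset $Q_i^0$. A suitable offset makes any policy strictly greedy. In that model, Lemma 2, Proposition 1, Theorem 1(i), and Theorem 2 hold with all policies in place of the greedy ones, by the same proofs.

### 4.2 Sharp Comparison with the JSR

We now determine how much of the JSR survives when long cycles are forbidden. Put $c_\ell=\cos(\pi/(\ell+1))$, which is half the spectral radius of the undirected path on $\ell$ vertices.

**Theorem 1.** *Let $2\le\ell<\infty$.*

(i) *Every finite matrix family satisfies*
$$c_\ell\,\rho(\mathcal G)\le\rho_\ell(\mathcal G)\le\rho(\mathcal G).$$

(ii) *For all $\alpha,c>0$ and $\gamma\in(0,1)$, there is an instance with $2(\ell+1)$ features such that $\rho(\mathcal G_\alpha)=c$ and $\rho_\ell(\mathcal G_\alpha)=c\,c_\ell$. If $c\,c_\ell<1$, this instance converges globally and exponentially on every $\ell$-cyclic network, for all rewards.*

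*Proof.* (i) The upper bound follows as in Proposition 1. For the lower bound, fix $A_1,\dots,A_p\in\mathcal G$. Let $N$ be a multiple of $p$, and index the agents by $\{1,\dots,\ell\}\times\mathbb Z_N$. Give agent $(a,t)$ the mode $A_t$, with the index read modulo $p$. Each of the two families of $\ell$-cycles
$$(1,t)\to(2,t+1)\to\dots\to(\ell,t+\ell-1)\to(1,t),$$
$$(\ell,t)\to(\ell-1,t+1)\to\dots\to(1,t+\ell-1)\to(\ell,t)$$
defines a permutation of the agents. The average of the two permutation matrices is the $\ell$-cyclic network
$$W=B_0\otimes S_N+B_1\otimes S_N^{1-\ell}.$$
Here $S_Ne_t=e_{t+1}$, the matrix $B_0$ is half the adjacency matrix of the path on $\ell$ vertices, and $B_1=\frac12(e_1e_\ell^\top+e_\ell e_1^\top)$.

Consider the matrix polynomial
$$X(z)=\big((B_0\otimes S_p+zB_1\otimes S_p^{1-\ell})\otimes I_m\big)\big(I_\ell\otimes\operatorname{diag}(A_1,\dots,A_p)\big).$$
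If $\zeta^N=1$, the vectors $x(a,t)=\zeta^ty(a,t\bmod p)$ form an invariant subspace of $J$. On this subspace $J$ acts as $\zeta^{-1}X(\zeta^\ell)$. Since $N$ is any multiple of $p$, we obtain $\rho(X(z))\le\rho_\ell(\mathcal G)$ at every root of unity, and by continuity on the whole unit circle.

The maximum principle for the polynomial $\operatorname{tr}X(z)^j$ now gives
$$|\operatorname{tr}X(0)^j|\le\ell pm\,\rho_\ell(\mathcal G)^j\qquad(j\ge1).$$
Every matrix satisfies $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$, so $\rho(X(0))\le\rho_\ell(\mathcal G)$. But $X(0)=B_0\otimes J(S_p;A_1,\dots,A_p)$, and therefore
$$c_\ell\,\rho(A_p\cdots A_1)^{1/p}\le\rho_\ell(\mathcal G).$$
Formula (1) proves (i).

(ii) Let $N=\ell+1$, and write $\theta=(u,\xi)\in\mathbb R^N\times\mathbb R^N$, with coordinates indexed by $\mathbb Z_N$. The functions
$$h_t(\xi)=\max_s\xi_s-\max_{s\ne t}\xi_s$$
are nonnegative, and at most one of them is positive at any point. Define
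$$F(u,\xi)=\Big(c\sum_te_{t+1}\min\{(u_t)_+,h_t(\xi)\},\ 0\Big).\tag{3}$$
By Lemma 1, there is an instance with $\theta+\alpha g(\theta)=F(\theta)$. Its greedy modes are block triangular. The $\xi$-block is zero, and the $u$-block ranges over $0$ and all the matrices $c\,e_{t+1}e_t^\top$. Hence $\rho(\mathcal G_\alpha)=c$.

Fix an $\ell$-cyclic network and rewards. After one step, each $\xi^i$ equals a constant determined by these data. Choose a label $t(i)$ such that $h_t(\xi^i)=0$ for $t\ne t(i)$. The next state is then a Lipschitz function of the scalars $z_i=u^i_{t(i)}$. Two solutions satisfy, entrywise,
$$|z_{k+1}-\bar z_{k+1}|\le c\,W'|z_k-\bar z_k|,$$
where $W'$ retains only those entries $W_{ij}$ with $t(i)=t(j)+1$.

A cycle $C$ of length less than $N$ cannot have all its edges retained. Its retained edges therefore lie on a path with at most $\ell$ vertices. Thus, for $z\ge0$,
$$\sum_{j\to i\text{ retained in }C}z_iz_j\le c_\ell\sum_{i\in C}z_i^2 .$$
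In the cycle decomposition of $W$, the weights of the cycles through each agent sum to one. Consequently $z^\top W'z\le c_\ell\|z\|^2$. Taking a Perron vector gives $\rho(W')\le c_\ell$.

If $c\,c_\ell<1$, the recursion for $z$ is therefore a contraction in a weighted maximum norm. This proves the convergence claim. By Lemma 2(ii), it also gives $\rho_\ell(\mathcal G_\alpha)\le1$ whenever $c\,c_\ell<1$. The greedy modes are proportional to $c$, so $\rho_\ell(\mathcal G_\alpha)\le c\,c_\ell$ for every $c$. Part (i) gives equality. ∎

Since $c_2=1/2$, Theorem 1 and Lemma 2 have the following consequence.

**Corollary 1.** *If $\rho(\mathcal G_\alpha)>2$, then (2) has an unstable fixed point for some connected undirected network and some rewards. The constant $2$ cannot be decreased.*

When $\alpha\Phi^\top D\Phi=I$, the local step is projected Q-value iteration and all modes are proportional to $\gamma$. The critical discount factors for directed and undirected networks then differ by a factor of at most two.

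## 5 Analysis for Small Step-Sizes

For small $\alpha$, all modes are close to the identity and a factor of two carries no information. This section gives an exact answer in that regime.

### 5.1 Monotone Multipliers

A *multiplier* on a Euclidean space is a Lipschitz, homogeneous, monotone self-map. Examples include the gradient of a smooth squared norm and every skew-symmetric linear map. Multipliers are useful because symmetric weights $w_{ij}\ge0$ satisfy
$$\sum_i\Big\langle\psi(x_i),\sum_jw_{ij}(x_i-x_j)\Big\rangle=\frac12\sum_{i,j}w_{ij}\langle\psi(x_i)-\psi(x_j),x_i-x_j\rangle\ge0.\tag{4}$$
The next lemma is the main step. It says that, up to an arbitrarily small shift, (4) is the only obstruction to building a network eigenvector.

**Lemma 3.** *Let $\mathcal K$ be a finite set of linear maps on a Euclidean space $E$. Suppose no multiplier satisfies $\langle\psi(x),Kx\rangle<0$ for all $x\ne0$ and $K\in\mathcal K$. Then, for every $\tau>0$, there are finitely many nonzero vectors $y_i$, masses $\mu_i>0$, maps $K_i\in\operatorname{co}\mathcal K$, and symmetric weights $w_{ij}\ge0$ such that*
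$$\mu_i(K_i+\tau I)y_i=\sum_jw_{ij}(y_i-y_j).\tag{5}$$

*Proof.* **Step 1: a separating measure.** Let $\mathbb S$ be the unit sphere. As $\psi$ ranges over the multipliers, the functions $(x,K)\mapsto\langle\psi(x),Kx\rangle$ form a convex cone in $C(\mathbb S\times\mathcal K)$. This cone misses the open cone of strictly negative functions. By Hahn–Banach, some probability measure has nonnegative integral on all of it. The functions are even in $x$, so the measure can be taken even.

Let $\nu$ be its marginal on $\mathbb S$, and let $K(x)\in\operatorname{co}\mathcal K$ be an even version of the conditional mean of $K$. Then $v(x)=K(x)x$ is bounded, Borel, and odd, and
$$\int\langle\psi,v\rangle\,d\nu\ge0\quad\text{for every multiplier }\psi.\tag{6}$$

Let $E_0$ be the span of the support of $\nu$. We show that $v(x)\in E_0$ almost everywhere. If $b:E_0\to E_0^\perp$ is homogeneous and $\kappa$-Lipschitz, then for every $\varepsilon>0$ the map
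$$x+y\mapsto\varepsilon x+b(x)+\frac{\kappa^2}{4\varepsilon}y\qquad(x\in E_0,\ y\in E_0^\perp)$$
is a multiplier. Letting $\varepsilon\to0$ in (6), with both $b$ and $-b$, gives $\int\langle b,v\rangle d\nu=0$. Homogeneous Lipschitz maps are dense among the odd functions in $L^2(\nu)$, which proves the assertion.

Every multiplier on $E_0$ extends to $E$ by composition with the orthogonal projection. We therefore discard a null set and work in $E_0$, where $\Sigma=\int xx^\top d\nu$ is invertible.

**Step 2: a finite measure.** Put
$$s=\|\Sigma^{-1}\|,\qquad C=2s+s^2,\qquad M=2C^2/\tau.$$
Choose a homogeneous Lipschitz map $b:E_0\to E_0$, with Lipschitz constant $\kappa$, and then $\varepsilon>0$, such that
$$\frac M2\int\|v-b\|^2d\nu\le\frac\tau4,\qquad \varepsilon M^2\kappa^2\sup\|v\|\le\tau .$$
Let $\mathcal F$ be the set of homogeneous self-maps of $E_0$ with Lipschitz constant at most $1/\varepsilon+M\kappa$. By Arzelà–Ascoli, it is compact under uniform convergence on the sphere.

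The mean of an integrable random vector is a convex combination of finitely many of its values. Apply this to $xx^\top$, $vx^\top$, $\|v-b\|^2$, and $\langle\varphi,v\rangle$ for $\varphi$ in a sufficiently fine finite net of $\mathcal F$. We obtain a probability measure $\nu'=\sum_{i=1}^r\nu_i\delta_{x_i}$, with all $\nu_i>0$, that preserves the first three integrals and satisfies
$$\Big|\int\langle\varphi,v\rangle\,d(\nu-\nu')\Big|\le\frac\tau4\qquad(\varphi\in\mathcal F).\tag{7}$$
All these integrands are even, so we may assume that the $x_i$ lie on distinct lines. Let $X$ be the union of these lines. Steps 3 and 4 prove that every homogeneous monotone map $\psi:X\to E_0$ satisfies
$$\int\langle\psi(x),v(x)+\tau x\rangle\,d\nu'\ge0.\tag{8}$$

**Step 3: removing a skew-symmetric part.** Write $q(x)=\langle\psi(x),x\rangle^{1/2}$. By adding an arbitrarily small multiple of the identity and rescaling, it suffices to prove (8) when $\int q^2d\nu'=1$. Monotonicity at $x$ and $ty$, for all real $t$, gives
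$$|\langle\psi(x),y\rangle+\langle\psi(y),x\rangle|\le2q(x)q(y).$$
Multiply the expression inside the absolute value by $\Sigma^{-1}y$ and integrate against $\nu'(dy)$. With $G=\int\Sigma^{-1}y\,\psi(y)^\top d\nu'$, we find that
$$e(x):=\psi(x)+Gx\quad\text{satisfies}\quad\|e(x)\|\le2s\,q(x).$$
Substituting $\psi(y)=e(y)-Gy$ into the definition of $G$ gives
$$G+G^\top=\int\Sigma^{-1}y\,e(y)^\top d\nu',$$
so $\|G+G^\top\|\le2s^2$.

Now replace $\psi$ by $\psi+\frac12(G-G^\top)=e-\frac12(G+G^\top)$. Adding a skew-symmetric map $S$ preserves monotonicity and $q$. It also preserves the left side of (8): applying (6) to $\pm S$ gives $\int\langle Sx,v\rangle d\nu=0$, and $\nu'$ preserves this integral. We may therefore assume
$$\int\|\psi\|^2d\nu'\le C^2.$$

**Step 4: comparison with a multiplier.** By monotonicity, the assignment
$$x+\varepsilon\psi(x)\mapsto x-\varepsilon\psi(x)\qquad(x\in X)$$
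is well defined and nonexpansive. By Kirszbraun's theorem, it has a nonexpansive extension $U:E_0\to E_0$. These extensions all fix zero, so they form a convex set that is compact under locally uniform convergence. The set is invariant under the commuting continuous affine maps $U\mapsto t^{-1}U(t\,\cdot)$, $t\ne0$. The Markov–Kakutani theorem gives a common fixed point, that is, a homogeneous extension $U$.

Put $\chi=(\mathrm{id}-U)/(2\varepsilon)$. Then $\chi(x+\varepsilon\psi(x))=\psi(x)$ on $X$, and
$$\langle\chi(z)-\chi(z'),z-z'\rangle\ge\varepsilon\|\chi(z)-\chi(z')\|^2.\tag{9}$$
Define $\varphi(x)=\chi(x-\varepsilon Mb(x))$, which belongs to $\mathcal F$. Writing $\Delta$ for the difference between two points, (9) gives
$$\langle\Delta\varphi,\Delta x\rangle\ge\varepsilon\|\Delta\varphi\|^2+\varepsilon M\langle\Delta\varphi,\Delta b\rangle\ge-\tfrac14\varepsilon M^2\kappa^2\|\Delta x\|^2.$$
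Thus $\varphi+\frac14\varepsilon M^2\kappa^2\,\mathrm{id}$ is a multiplier. By (6), (7), and the choice of $\varepsilon$,
$$\int\langle\varphi,v\rangle\,d\nu'\ge-\tau/2.$$

On $X$, put $d=\varphi-\psi$. Inequality (9) at the points $x-\varepsilon Mb(x)$ and $x+\varepsilon\psi(x)$ reads $\|d\|^2\le-\langle d,Mb+\psi\rangle$. Hence, at each $x_i$,
$$\langle d,v\rangle\le\|d\|\Big(\|v-b\|+\frac{\|\psi\|}M\Big)-\frac{\|d\|^2}M\le\frac M2\|v-b\|^2+\frac{\|\psi\|^2}{2M}.$$
The right side has $\nu'$-integral at most $\tau/2$. Therefore $\int\langle\psi,v\rangle d\nu'\ge-\tau$, which proves (8).

**Step 5: the network.** A homogeneous map on $X$ is determined by the tuple $p_i=\psi(x_i)$. It is monotone exactly when $(p_i)$ has nonnegative inner product with every tuple
$$\Big(z_i\sum_jz_jx_j\Big)_{i=1}^r,$$
where $z\in\mathbb R^r$ is a unit vector with at most two nonzero entries. These tuples form a compact set. Their inner products with $(x_i)$ equal $\|\sum_jz_jx_j\|^2>0$, so the convex cone they generate is closed. By (8) and the bipolar theorem,
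$$\nu_i(K_i+\tau I)x_i=\sum_j\Gamma_{ij}x_j,\qquad K_i=K(x_i),\tag{10}$$
where $\Gamma$ is a nonnegative combination of such matrices $zz^\top$.

Let $\widehat\Gamma$ have diagonal entries $\Gamma_{ii}$ and off-diagonal entries $-|\Gamma_{ij}|$. It is positive semidefinite, since $u^\top\widehat\Gamma u$ is at least the corresponding combination of the squares $(|z_iu_i|-|z_ju_j|)^2$. The Perron–Frobenius theorem, applied on each irreducible block, gives a positive vector $u$ with $\widehat\Gamma u\ge0$.

Set $y_i=x_i/u_i$ and $\mu_i=\nu_iu_i^2$. Multiplying (10) by $u_i$ gives
$$\mu_i(K_i+\tau I)y_i=u_i(\widehat\Gamma u)_i\,y_i+\sum_{j\ne i}u_iu_j|\Gamma_{ij}|\big(y_i+\operatorname{sgn}(\Gamma_{ij})y_j\big).$$
For each $i$, create two nodes carrying $y_i$ and $-y_i$, both with mass $\mu_i$ and map $K_i$. Join them with weight $u_i(\widehat\Gamma u)_i/2$. Join $\pm y_i$ to $\mp\operatorname{sgn}(\Gamma_{ij})y_j$ with weight $u_iu_j|\Gamma_{ij}|$. These weights are symmetric and nonnegative, and they satisfy (5). ∎

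### 5.2 Exact Certificate for Undirected Networks

Let $\sigma(\mathcal H)$ be the supremum of the real parts of the eigenvalues of
$$\operatorname{diag}(H_1,\dots,H_n)-L\otimes I,\tag{11}$$
over all $n$, all $H_i\in\mathcal H$, and all Laplacians $L$. The following theorem characterizes the undirected counterpart of the bound $\rho(\mathcal A_\alpha)\le1-c\alpha$ in [1, Lemma 8].

**Theorem 2.** *The following statements are equivalent.*

(i) *There are $c,\bar\alpha>0$ such that $\rho_2(\mathcal G_\alpha)\le1-c\alpha$ for all $0<\alpha\le\bar\alpha$.*

(ii) *$\sigma(\mathcal H)<0$.*

(iii) *For every $\omega\in\mathbb R$, there is a multiplier $\psi_\omega$ on $\mathbb C^m$ such that*
$$\langle\psi_\omega(x),(H-\mathrm i\omega I)x\rangle<0\qquad\text{for all }x\ne0\text{ and }H\in\mathcal H.$$

*When they hold, $c$ and $\bar\alpha$ can be chosen so that the bound in (i) also covers modes in $\operatorname{co}\mathcal G_\alpha$.*

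*Proof.* (i)⇒(ii). Let $\lambda$ be an eigenvalue of (11). For small $\alpha$, the matrix $W=I-\alpha L$ is an undirected network, and the corresponding $J$ has an eigenvalue $1+\alpha\lambda+o(\alpha)$. Hence $\operatorname{Re}\lambda\le-c$.

(ii)⇒(iii). Suppose (iii) fails at $\omega$. Apply Lemma 3 to the maps $H-\mathrm i\omega I$. For every $\tau>0$, it gives nonzero vectors $y_i$ and matrices $H_i\in\operatorname{co}\mathcal H$ with
$$H_iy_i-\frac1{\mu_i}\sum_jw_{ij}(y_i-y_j)=(\mathrm i\omega-\tau)y_i.$$
Masses and convex combinations can be simulated by tightly linked groups of agents; see Lemma 4 in Appendix B. Thus $\sigma(\mathcal H)\ge-\tau$ for every $\tau>0$, contrary to (ii).

(iii)⇒(i). Put $h=\max_{H\in\mathcal H}\|H\|$ and $\Omega=1+2h$. The inequality in (iii) persists under small changes of $\omega$ and under convex combinations of the matrices $H$. By compactness, there is $\delta\in(0,1]$ such that each $\omega\in[-\Omega,\Omega]$ has a $1$-Lipschitz multiplier satisfying
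$$\langle\psi_\omega(x),(H-\mathrm i\omega I)x\rangle\le-\delta\|x\|^2\qquad(H\in\operatorname{co}\mathcal H).$$

Set $c=\delta/2$, and let $\alpha\le1$. Suppose $W$ is symmetric, $A_i=I+\alpha H_i$ with $H_i\in\operatorname{co}\mathcal H$, and $Jx=zx$ with $x\ne0$ and $|z|>1-c\alpha$. The doubled network $\left(\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right)$, with the modes duplicated, produces both eigenvalues $\pm z$. We may therefore assume $\operatorname{Re}z\ge0$.

The matrix $J$ is within $\alpha h$ of the symmetric matrix $W\otimes I$. Hence $z$ is within $\alpha h$ of a point of $[0,1]$, and this point is at least $1-\alpha(1+h)$. It follows that $z=1+\alpha\lambda$ with $|\lambda|\le\Omega$. Expanding $|z|^2>1-2c\alpha$ gives
$$\operatorname{Re}\lambda>-c-\alpha\Omega^2/2.$$

Put $y_i=A_ix_i$ and $\psi=\psi_{\operatorname{Im}\lambda}$. The eigenvalue equation says that
$$\sum_jW_{ij}(y_i-y_j)=\alpha(H_i-\lambda I)x_i.$$
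We have $\|\psi(y_i)-\psi(x_i)\|\le\alpha h\|x_i\|$ and $0\le\langle\psi(x_i),x_i\rangle\le\|x_i\|^2$. Therefore (4) yields
$$0\le\sum_i\langle\psi(y_i),(H_i-\lambda I)x_i\rangle\le\Big(-\frac\delta2+\frac{\alpha\Omega^2}2+\alpha h(h+\Omega)\Big)\sum_i\|x_i\|^2.$$
This is impossible when $\alpha$ is below a threshold depending only on $\delta$ and $h$. This proves (i) and the final assertion. ∎

The next corollary translates the theorem back to the nonlinear recursion.

**Corollary 2.** *If $\sigma(\mathcal H)<0$, there is $\bar\alpha>0$ with the following property. For every $\alpha\le\bar\alpha$, every undirected network, and all rewards, (2) has exactly one fixed point. For almost all rewards, this point is locally exponentially stable.*

*If $\sigma(\mathcal H)>0$, then for every sufficiently small $\alpha$, some undirected network and some rewards produce an unstable fixed point.*

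*Proof.* Let $\mathcal T$ be the map in (2) with zero rewards. Fixed points solve $(\mathrm{id}-\mathcal T)(\theta)=r$, where $r$ depends on the rewards through a linear surjection onto $Y=\operatorname{range}(W\otimes I)$.

Suppose $\sigma(\mathcal H)<0$. By Theorem 2, the matrices $I-J$ from Lemma 2(i) form a compact set of invertible matrices. Hence $\mathrm{id}-\mathcal T$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain. So $\mathrm{id}-\mathcal T$ is bijective.

The fixed point lies in $Y$, which contains all consensus vectors. The points of $Y$ at which some agent lies on the boundary of a greedy cone therefore form a null subset of $Y$. Their image under the Lipschitz map $\mathrm{id}-\mathcal T:Y\to Y$ is also null. For every other $r$, the recursion is affine near its fixed point, with spectral radius below one.

If $\sigma(\mathcal H)>0$, the argument for (i)⇒(ii) gives $\rho_2(\mathcal G_\alpha)>1$ for all small $\alpha$. Lemma 2(ii) completes the proof. ∎

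The algorithms of [3, 4] add the local increment after averaging, which gives $J=W\otimes I+\alpha\operatorname{diag}(H_i)$. Theorem 2 also holds for this order when $W$ ranges over positive semidefinite undirected networks. In the proof, take $y_i=x_i$ and omit the doubling.

### 5.3 Examples

The first example shows that symmetric communication can destabilize learners that are stable in isolation.

**Example 1.** Take $g=F-\mathrm{id}$, with $F$ from (3), $N=8$, and $c=7$. A single learner converges for every reward and every $\alpha\in(0,1]$. Indeed, $\xi$ converges, so all $h_s(\xi)$ tend to zero except possibly for one index $s=t$. Every coordinate of $u$ other than $u_{t+1}$ then converges, and hence so does $u_{t+1}$. Moreover, the arithmetic–geometric mean inequality shows that every matrix in $\operatorname{co}\mathcal H$ has its spectrum within $7/8$ of $-1$.

For $i\in\mathbb Z_8$, put $f(i)=\sum_{j\equiv i\ (8)}2^{-|j|}$. Then
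$$5f(i)-2f(i-1)-2f(i+1)=3\cdot\mathbf 1_{\{i=0\}}.$$
Let $\eta=7f(1)/3>7/6$. Place eight agents on an undirected ring with edge weights $2\eta$, and give agent $i$ a mode with $u$-block $-I+7e_{i+1}e_i^\top$. The vector $u^i_t=f(i-t+1)$, $\xi^i=0$, is an eigenvector of (11) with eigenvalue $\eta-1$. Thus $\sigma(\mathcal H)>1/6$.

The second example converges globally on all undirected networks, although the JSR certificate fails at every step-size.

**Example 2.** Let $\theta=(q,p)\in\mathbb R^2$ and
$$g(q,p)=\big(p-q/4,\ -f(q)-p/4\big),\qquad f(q)=\max\{q,4q\}.$$
The two modes are $H_\kappa=-\frac14I+\left(\begin{smallmatrix}0&1\\-\kappa&0\end{smallmatrix}\right)$, with $\kappa\in\{1,4\}$. They satisfy
$$e^{\pi H_1/2}e^{\pi H_4/4}e_1=-2e^{-3\pi/16}e_1,\qquad 2e^{-3\pi/16}>1.$$
If $\rho(\mathcal G_\alpha)\le1$, then for each $\varepsilon>0$ some operator norm bounds both matrices $I+\alpha H_\kappa$ by $1+\varepsilon$. That norm bounds $e^{tH_\kappa}$ by $e^{t\varepsilon/\alpha}$, which contradicts the display for small $\varepsilon$. Hence $\rho(\mathcal G_\alpha)>1$, and some directed network is unstable, for every $\alpha>0$.

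On the other hand, let $\lambda$ be an eigenvalue of (11), and put $z=\lambda+1/4$. Eliminating $p$ gives, for some $q\ne0$,
$$z^2\|q\|^2+2z\,q^*Lq+q^*(L^2+\operatorname{diag}\kappa_i)q=0.$$
Thus $\operatorname{Re}z\le0$ and $\sigma(\mathcal H)\le-1/4$.

The multiplier at $\omega=0$ can be taken to be the rotation $(q,p)\mapsto(-p,q)$. It cannot be a gradient. Its potential would be a nonnegative function, homogeneous of degree two, that strictly decreases along both flows. This is incompatible with the expanding orbit above.

We now show that, for $0<\alpha<8/65$, recursion (2) converges globally on every undirected network, for all rewards. Put $\beta=1-\alpha/4$, so that $\beta^2+4\alpha^2<1$. Stack the agents' coordinates into vectors $q_k,p_k$. For $k\ge1$, they lie in $Y=\operatorname{range}W$. Let $U=(W|_Y)^{-1}$, so that $U^2\succeq I$, and let $\Pi$ be the orthogonal projection onto $Y$. Eliminating $p_k$ gives
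$$U^2q_{k+2}-2\beta Uq_{k+1}+\beta^2q_k+\alpha^2\Pi f(q_k)=b,$$
where $f$ acts entrywise and $b\in Y$ is constant.

Define $\Psi(x)=\sum_i\int_0^{x_i}f$ and, on $Y\times Y$,
$$\mathcal E(x,y)=\tfrac12\|Ux-\beta y\|^2+\tfrac12\|Uy-\beta x\|^2+\alpha^2(\Psi(x)+\Psi(y))-b^\top(x+y).$$
This function is symmetric and strongly convex, with a Lipschitz gradient. With $d_k=q_{k+2}-q_k$, the recursion reads $U^2d_k=-\nabla_x\mathcal E(q_k,q_{k+1})$. Since $f$ is $4$-Lipschitz,
$$\mathcal E(q_{k+1},q_{k+2})-\mathcal E(q_k,q_{k+1})\le-\tfrac12\big(1-\beta^2-4\alpha^2\big)\|d_k\|^2.$$
Hence $d_k\to0$. By symmetry, $\nabla_y\mathcal E(q_k,q_{k+1})=-U^2d_{k+1}+O(\|d_k\|)$, so both partial gradients tend to zero. Therefore $(q_k,q_{k+1})$ converges to the unique minimizer of $\mathcal E$, which lies on the diagonal. Finally, $\alpha p_k-Uq_{k+1}+\beta q_k$ is constant, so $p_k$ converges as well.

The last example shows that Theorem 2 fails if multipliers are required to be linear.

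**Example 3.** On $\mathbb R^2$, take
$$g(\theta)=-\theta+0.9\min\{|\theta_1|,|\theta_2|\}\,(\operatorname{sgn}\theta_1,\operatorname{sgn}\theta_2).$$
Lemma 1 applies, because the nonlinear term clips each coordinate to the magnitude of the other. The modes are $-I+0.9\,(1,\pm1)^\top e_1^\top$ and $-I+0.9\,(\pm1,1)^\top e_2^\top$. For $\alpha\le1$, the maximum norm gives $\rho(\mathcal G_\alpha)\le1-\alpha/10$, so Theorem 2(i) holds.

Suppose a linear multiplier worked at $\omega=0$. Restrict it to real vectors and take real parts. The modes are invariant under conjugation by signed permutations, so averaging over that group gives a valid multiplier $aI$ with $a\ge0$. But $x=(2,1)^\top$ and $H=-I+0.9\,(1,1)^\top e_1^\top$ give $x^\top Hx=0.4>0$, a contradiction.

## 6 Conclusion

Learners with different rewards can realize, across a network, policy products that no single greedy trajectory follows. Undirected networks always recover at least half of the greedy JSR, and cycles of length at most $\ell$ recover the optimal fraction $\cos(\pi/(\ell+1))$. For small step-sizes, the exact undirected certificate is a family of monotone multipliers.

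That certificate concerns linearized stability and also ensures a unique fixed point. We have not shown that it implies global convergence, and we have not analyzed sampled updates. Sharpness of the constants is proved for greedy families, and remains open for the full policy families $\mathcal A_\alpha$.

## Appendix A. Proof of the Realization Lemma

*Proof of Lemma 1.* Differences of maxima of linear forms are closed under linear combinations, maxima, and minima, since
$$\max\{a-b,c-d\}=\max\{a+d,c+b\}-(b+d).$$
Hence $F(\theta)=\sum_jb_j\max_au_{j,a}^\top\theta$ for suitable vectors. By repeating forms, we may use one common action set.

We first use unnormalized positive sampling weights. Create an absorbing terminal state with zero features. Call a state *plain* if all its actions have the same feature and successor; its weight is the total over its actions. Unspecified weights are one.

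For each $j$, add a plain state with feature $b_j$ and weight $1/\gamma$. Let it lead to a state with action features $u_{j,a}$, which leads to the terminal state. Also add plain states with features $e_1,\dots,e_m$, leading to the terminal state. These ensure full column rank. The drift is now $F(\theta)-M\theta$ for a positive definite matrix $M$.

Write $M=\sum_lv_lv_l^\top$. For each $l$, add a plain state with feature $v_l$ and weight one. Let it lead to a plain state with feature $3v_l/\gamma$ and weight $\gamma^2/9$, which leads to the terminal state. This pair contributes $(3-1-1)v_lv_l^\top\theta$, so the total drift becomes $F$.

Finally, divide all weights by their sum $Z$ and multiply all features by $\sqrt Z$. This leaves the drift unchanged. ∎

## Appendix B. Masses and Convex Combinations

**Lemma 4.** *Let $\mu_i>0$, $H_i\in\operatorname{co}\mathcal H$, and $w_{ij}=w_{ji}\ge0$. Every eigenvalue of*
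$$(x_i)\mapsto\Big(H_ix_i-\mu_i^{-1}\sum_jw_{ij}(x_i-x_j)\Big)$$
*has real part at most $\sigma(\mathcal H)$.*

*Proof.* By continuity of eigenvalues, we may assume that the masses and convex coefficients are rational. Scale the masses and weights together so that each mass times each of its coefficients is an integer.

Replace node $i$ by a group of $\mu_i$ agents whose modes lie in $\mathcal H$ and average to $H_i$. Join each agent of group $i$ to each agent of group $j\ne i$ with weight $w_{ij}/(\mu_i\mu_j)$. Let $X$ be the resulting matrix (11), and let $Q$ be the orthogonal projection onto vectors that are constant on each group. The restriction of $QXQ$ to the range of $Q$ is the operator in the statement.

Now link all agents within group $i$ with weight $t/\mu_i$. Matrix (11) becomes $X-t(I-Q)$. As $t\to\infty$, the polynomials
$$t^{-\operatorname{rank}(I-Q)}\det\big(zI-X+t(I-Q)\big)$$
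converge locally uniformly in $z$ to the characteristic polynomial of that restriction. By Hurwitz's theorem, each of its eigenvalues is a limit of eigenvalues of matrices of the form (11). ∎
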